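\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,parskip,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rf}{\mathcal{R}_{\mathrm{feat}}}
\newcommand{\Rs}{\mathcal{R}_{\mathrm{samp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Near-Optimal Pure Differentially Private Convex Optimization\\ with Public Features or Public Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
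\maketitle

\begin{abstract}
We study convex optimization under pure $\eps$-differential privacy when part of the data is public. Suppose first that each of $n$ samples has public features and a private label with $k$ possible values. We show that the optimal dimension-free excess empirical risk for Lipschitz convex losses is $\sqrt{\log k/(\eps n)}$, up to powers of $\log n$, and we determine the rate in every dimension. Earlier dimension-free guarantees were either polynomial in $k$ or required approximate privacy. Our main tool is a method that interleaves proximal steps on private data with single steps on public data. We use it to count: the minimizers of all objectives obtained by replacing a few private samples with public ones satisfy a Maurey-type covering bound, even for nonsmooth losses. A sequence of private sketches of growing dimension turns this bound into a mechanism. The same framework gives the optimal rate for stochastic convex optimization with $m$ public samples, including the range of dimensions $\eps n/m<d<\eps n$ that earlier lower bounds left open.
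\end{abstract}

\section{Introduction}

Training data is often only partly sensitive. The learner may already know the features while the labels are confidential, or a few users may waive their privacy. We ask how much such public information helps in solving
\begin{equation}\label{eq:problem}
\min_{x\in\X}F(x),\qquad F(x)=\frac1n\sum_{i=1}^n f(x;z_i)\quad\text{or}\quad F(x)=\E_{z\sim\mathcal Q}f(x;z),
\end{equation}
under pure $\eps$-differential privacy (DP)~\cite{DMNS}. The first objective is empirical risk minimization (ERM) and the second is stochastic convex optimization (SCO). Here $\X\subset\R^d$ is convex, and each $f(\cdot;z)$ is convex and Lipschitz but need not be smooth. In this section the Lipschitz constant and the diameter of $\X$ are $1$. Without public information, pure privacy costs an excess risk of order $d/(\eps n)$~\cite{BST,ALD}.

In \emph{label DP}~\cite{CH}, or more generally \emph{semi-sensitive DP}, only one attribute of each sample is protected, and it takes one of $k$ values. Dimension-free guarantees are then possible. Those of Ghazi et al.~\cite{GGKMZ} are polynomial in $k$, and hence exponential in the number of sensitive bits. Ghazi et al.~\cite{GKKMMZ} later reduced the dependence on $k$ to polylogarithmic under $(\eps,\delta)$-DP. Their algorithm needs $\delta>0$, and the pure case was left open. This is our first question.

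\fbox{\parbox{0.97\textwidth}{\textit{What is the optimal excess risk of convex ERM under pure DP when only a $k$-valued attribute is private?}}}

Gradient methods are poorly suited to this question. Nonsmooth losses require many steps, and pure privacy losses add up linearly over the steps. One can instead run the exponential mechanism once over the outputs of all short SGD runs, in the style of~\cite{BLR}. This gives only $(\log(nk)/(\eps n))^{1/3}$.

\textbf{Excess Risk with Public Features.}
Let $\bar d=\min\{d,\eps n\}$. We prove that the optimal excess empirical risk is, up to powers of $\log n$,
\begin{equation}\label{eq:Rf}
\Rf=\frac{\sqrt{\bar d\,\min\{\bar d,\log k\}}}{\eps n}.
\end{equation}
In high dimension this is $\min\{1,\sqrt{\log k/(\eps n)}\}$. The hidden factors do not depend on $k$ or $d$.

In a second standard model, the learner has $m$ fully public samples from the same distribution as the $n$ private ones. Discarding either source gives excess population risk $\min\{1/\sqrt m,\ 1/\sqrt n+d/(\eps n)\}$. Lowy et al.~\cite{LLHR} showed that this is optimal when $d\lesssim\eps n/m$, and Ullah et al.~\cite{UMBGA} showed it when $d\gtrsim\eps n$. Neither result settles the dimensions in between.

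\fbox{\parbox{0.97\textwidth}{\textit{What is the optimal excess risk of SCO under pure DP when $m$ public samples are available?}}}

\textbf{Excess Risk with Public Samples.}
For general convex losses we prove that the answer is, up to powers of $\log n$,
\begin{equation}\label{eq:Rs}
\Rs=\min\Big\{\frac1{\sqrt m},\ \frac1{\sqrt n}+\Pi\Big\},\qquad \Pi=\frac{\sqrt{d\,\min\{d,\,1+\eps n/m\}}}{\eps n}.
\end{equation}

Both upper bounds use a construction that resembles an idea of Jiang, Sharma, Wu and Joshi~\cite{JSWJ}. To improve private shuffled gradient methods, they \emph{interleave} steps on private samples with steps on public samples. They analyze the method through a \emph{surrogate objective} in which some private samples are replaced by public ones. They measure the cost of the replacement by the norm of a \emph{sum} of gradient differences, so that cancellation is taken into account.

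We use analogues of these three ingredients for a different purpose. We show that the minimizer of any surrogate objective can be approximated by an interleaved run that contains few public steps. Such a run has a short description, so the set of all surrogate minimizers is small. This is enough to release the true minimizer privately. Our proofs do not use any of the bounds in~\cite{JSWJ}.

\textbf{Our Contributions:}
\begin{enumerate}
\item \textbf{A General Framework.} Section~\ref{sec:framework} bounds the covering numbers of surrogate minimizers (Theorem~\ref{thm:cover}) and derives a pure DP mechanism from the bound (Theorem~\ref{thm:core}).
\item \textbf{Public Features.} Section~\ref{sec:features} gives nearly matching upper and lower bounds for label DP, for convex and for strongly convex losses (Theorem~\ref{thm:features}).
\item \textbf{Public Samples.} Section~\ref{sec:samples} does the same for SCO with public samples (Theorem~\ref{thm:samples}). Table~\ref{tab:compare} compares the rates with earlier ones.
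\end{enumerate}
These results concern statistical rates. Our mechanism is not computationally efficient.

\subsection{Related Work}

\textbf{Label DP and Finite Universes.}
The algorithm of~\cite{GKKMMZ} builds on private multiplicative weights, which Ullman~\cite{Ull} had earlier applied to convex minimization under approximate DP. In the local model, Chua et al.~\cite{Chua} recently reduced the dependence on $k$ to $\sqrt k$.

For \emph{linear} losses, ERM over a finite universe is a linear query release problem. Pure DP bounds of the form~\eqref{eq:Rf} are known for that problem, from the $K$-norm mechanism~\cite{HT,BDKT} and from Nikolov's Johnson--Lindenstrauss mechanism~\cite{Nik}. Those mechanisms add noise adapted to one fixed set of possible changes in the answer. For a general convex loss, the directions in which one sample can move the minimizer depend on the whole private dataset. Our use of random projections follows~\cite{Nik}. The covering theorem and the recursion over sketches are what handle nonlinear losses.

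\textbf{Public Samples.}
Under approximate DP with inverse polynomial $\delta$, combining public and private samples does not improve the worst-case rate of SCO beyond logarithmic factors~\cite{LLHR,UMBGA}. Setlur et al.~\cite{STU} prove related negative results under distribution shift. Public samples are known to remove range assumptions in private Gaussian estimation~\cite{BKS}.

\textbf{Techniques.}
Taking proximal steps on one objective and correcting them with stochastic gradients of a difference is an idea of Woodworth et al.~\cite{WMB}, who assume that the difference is smooth. Covering by sampling is Maurey's method~\cite{Pis}, and covering by perceptron updates appears in~\cite{Zha}. Each level of our mechanism is an inverse sensitivity mechanism~\cite{MT,AD}, used much as in the reductions from privacy to robustness~\cite{HKMN,AUZ}. We pass from distance bounds to risk bounds by the localization method of~\cite{FKT}. Our lower bounds are an information-theoretic form of the packing argument~\cite{HT,LLHR}, with a block structure similar to that of~\cite{GGKKM}.

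\section{Problem Formulation}

\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\dist(S,S')$ for the Hamming distance between datasets. Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. To avoid questions of measurability, we take the data universe $\Z$ to be countable.

\begin{assumption}\label{ass:loss}
The set $\X\subset\R^d$ is compact and convex, contains $0$, and has diameter at most $D$. Each $f(\cdot;z)$ is convex and $G$-Lipschitz on $\X$.
\end{assumption}

We extend each loss to $\R^d$ as $x\mapsto\min_{x'\in\X}\{f(x';z)+G\|x-x'\|\}$. The extension is convex and $G$-Lipschitz, so all its subgradients have norm at most $G$. In the \emph{strongly convex case}, each loss is also $\mu$-strongly convex on $\X$. We may then take $D\le2G/\mu$.

\begin{definition}[Pure DP~\cite{DMNS}]
A mechanism $\mathcal M$ on $\Z^n$ is $\eps$-DP if $\Pr[\mathcal M(S)\in O]\le e^{\eps}\Pr[\mathcal M(S')\in O]$ for all events $O$ and all $S,S'$ with $\dist(S,S')\le1$.
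\end{definition}

We consider two relaxations.
\begin{itemize}
\item \textbf{Public features.} Each sample is $z_i=(a_i,c_i)$, with a feature $a_i$ and a label $c_i\in[k]$. A mechanism is \emph{$\eps$-label DP} if the inequality holds whenever $S$ and $S'$ have the same features and differ in one label.
\item \textbf{Public samples.} The mechanism also receives $m$ public samples, and must be $\eps$-DP for each fixed value of them. For utility, all $n+m$ samples are i.i.d.\ from $\mathcal Q$.
\end{itemize}
The \emph{excess risk} of an output $\hat x\in\X$ is $\E F(\hat x)-\min_\X F$.

\section{The Interleaving Framework}\label{sec:framework}

This section treats a single regularized problem. We define its surrogates and a dissimilarity measure, bound the number of surrogate minimizers, and then give the mechanism.

\subsection{Assumptions and Notation}

Fix a \emph{public pool} $P=(p_1,\dots,p_M)\in\Z^M$ and a closed, $\gamma$-strongly convex function $\Psi$ with domain $\X$. Neither depends on the private dataset $S=(z_1,\dots,z_n)$. Put
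\[
\Phi_S(x)=\sum_{i=1}^nf(x;z_i)+\Psi(x),\qquad\theta(S)=\argmin_x\Phi_S(x),\qquad\Delta=\frac G\gamma,\qquad L=\log(2n^2M).
\]
Our goal is to release $\theta(S)$.

For $B\subseteq[n]$ and $\pi:B\to[M]$, the \emph{surrogate dataset} $S^{B,\pi}$ replaces $z_i$ by $p_{\pi(i)}$ for each $i\in B$. Define
\[
U_B(S)=\{\theta(S^{B,\pi}):\pi:B\to[M]\},\qquad U_t(S)=\bigcup_{|B|\le t}U_B(S)\quad(t\ge0).
\]
The set $U_B(S)$ does not depend on the samples in the positions $B$.

\subsection{Dissimilarity Measure}

By the subdifferential sum rule, there are $g_i\in\partial f(\theta(S);z_i)$ with $-\sum_ig_i\in\partial\Psi(\theta(S))$. We call such vectors \emph{optimality subgradients}.

\begin{definition}\label{def:dissim}
$S$ has dissimilarity at most $\sigma$ from $P$ if there are optimality subgradients $g_i$ and vectors $q_j\in\partial f(\theta(S);p_j)$ such that
\[
\min_{\pi:B\to[M]}\Big\|\sum_{i\in B}(g_i-q_{\pi(i)})\Big\|\le\sigma G\sqrt{|B|}\qquad\text{for every }B\subseteq[n].
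\]
\end{definition}

As in~\cite{JSWJ}, the sum is inside the norm. Our condition differs from theirs in two ways. It is imposed only at the point $\theta(S)$, and the matching $\pi$ may depend on $B$. It is needed for utility only.

\subsection{Covering the Surrogate Minimizers}

Each round of Algorithm~\ref{alg:run} takes a proximal step on the whole private objective. It then takes one step that adds a public gradient and removes a private one. The algorithm is used only in the analysis.

\begin{algorithm}[h]
\caption{Interleaved Run}\label{alg:run}
\begin{algorithmic}[1]
\STATE Input: dataset $S$, integer $b\in[n]$, pairs $(i_1,j_1),\dots,(i_K,j_K)\in[n]\times[M]$.
\STATE $w_1\gets\theta(S)$
\FOR{$r=1,\dots,K$, with $\eta_r=2/(\gamma(r+1))$,}
\STATE \textit{Private step:} $x_r\gets\argmin_x\{\Phi_S(x)+\|x-w_r\|^2/(2\eta_r)\}$
\STATE By a fixed rule that depends only on $(S,r,w_r)$, choose $q_{r,j}\in\partial f(x_r;p_j)$ for all $j$ and $g_{r,i}\in\partial f(x_r;z_i)$ for all $i$, such that $(w_r-x_r)/\eta_r-\sum_ig_{r,i}\in\partial\Psi(x_r)$
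\STATE \textit{Public step:} $w_{r+1}\gets x_r-\eta_r\,b\,(q_{r,j_r}-g_{r,i_r})$
\ENDFOR
\STATE \textbf{return} $w_{K+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Covering by Interleaving]\label{thm:cover}
Under Assumption~\ref{ass:loss}, for every $S$, every $t\ge0$ and every integer $K\ge1$, the set $U_t(S)$ is covered by at most $e^{KL}$ balls of radius $9\Delta t/\sqrt K$.
\end{theorem}

For linear losses and quadratic $\Psi$, this is Maurey's bound for a convex hull. The theorem says that the bound also holds for minimizers of arbitrary convex losses, with no dependence on dimension or smoothness. Once $S$ is fixed, the private steps cost no bits to describe. Each public step costs $O(L)$ bits, and its variance scales with $t^2$ rather than $n^2$.

\subsection{Private Release}

An exponential mechanism in $\R^d$ can find the minimizer of some dataset within Hamming distance about $d/\eps$ of $S$. That minimizer may be as far as $\Delta d/\eps$ from $\theta(S)$.

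By Theorem~\ref{thm:cover}, however, the competing minimizers form a small set, so a random sketch of lower dimension separates them. If we knew the sketch of $\theta(S)$, we could exclude the wrong competitors. Releasing the sketch is the same problem in a lower dimension, so we solve it recursively.

\textbf{Parameters.}
Let $\eps\in(0,1]$, $\sigma\ge0$ and $\Lambda\ge\max\{\log(16n),\,2\log(D/\Delta)\}$. With $C_0$ the absolute constant of Lemma~\ref{lem:sketch}, set
\[
\tau=\frac{10\Lambda^2}\eps,\qquad\omega=C_0\Delta\Lambda\sqrt L,\qquad t_j=16^j\tau,\qquad\rho_j=4^j\big(4\omega\tau+\sigma\Delta\sqrt\tau\big).
\]
Let $J$ be the least $j\ge0$ such that $16^j\ge d$ or $t_j\ge n$. For $0\le j<J$, let $A_j$ be a $16^j\times d$ matrix with independent $\mathcal N(0,16^{-j})$ entries. Let $A_{-1}=0$ and $A_J=I_d$.

We call $S'\in\Z^n$ \emph{admissible} if, for every $j\in\{0,\dots,J\}$ and every $B$ with $|B|\le t_j$, some $u\in U_B(S')$ satisfies
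\begin{equation}\label{eq:adm}
\|A_{j-1}(u-\theta(S'))\|\le\rho_j\quad\text{and}\quad\|A_j(u-\theta(S'))\|\le\rho_j.
\end{equation}

\begin{algorithm}[h]
\caption{Private Release by Growing Sketches}\label{alg:release}
\begin{algorithmic}[1]
\STATE Input: private dataset $S$, and public $P,\Psi,\eps,\sigma,\Lambda$.
\STATE Draw the matrices $A_j$ and set $y_{-1}\gets0$
\FOR{$j=0,\dots,J$}
\STATE $Y_j\gets$ a smallest $\rho_j$-net of the centered ball of radius $De^\Lambda$ in the target space of $A_j$
\STATE For $y\in Y_j$, let $\mathcal C_j(y)$ be the set of admissible $S'$ with
\[
\|A_{j-1}\theta(S')-y_{j-1}\|\le10\rho_{j-1}\quad\text{and}\quad\|A_j\theta(S')-y\|\le\rho_j
\]
\STATE Among the $y\in Y_j$ with $\mathcal C_j(y)\ne\emptyset$, draw $y_j$ with probability proportional to $\exp\big(-\frac\eps{2\Lambda}\dist(S,\mathcal C_j(y))\big)$. If there are none, set $y_j\gets0$
\ENDFOR
\STATE \textbf{return} the Euclidean projection $\hat x$ of $y_J$ onto $\X$
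\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy and Accuracy of the Framework]\label{thm:core}
Algorithm~\ref{alg:release} is $\eps$-DP. Under Assumption~\ref{ass:loss}, if $S$ has dissimilarity at most $\sigma$ from $P$, then
\[
\E\|\hat x-\theta(S)\|^2\lesssim\Delta^2\min\{d,1+\eps n\}\bigg(\underbrace{\frac{\Lambda^6L}{\eps^2}}_{\text{Covering}}+\underbrace{\frac{\Lambda^2\sigma^2}\eps}_{\text{Dissimilarity}}\bigg).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:core}. For comparison, output perturbation has squared error of order $\Delta^2d^2/\eps^2$ (Lemma~\ref{lem:perturb}).

\section{Optimization with Public Features}\label{sec:features}

When the features are public, so is the pool $P=((a_i,c))_{i\in[n],c\in[k]}$ of size $nk$. It contains a separate copy of each private sample. Matching $z_i$ with its copy, and giving the copy the subgradient $g_i$, shows that the dissimilarity is $0$. Applying Theorem~\ref{thm:core} to $O(\log n)$ regularized problems gives the upper bound below.

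\begin{theorem}[Pure Label DP]\label{thm:features}
Let $n,k\ge2$, $d\ge1$ and $1/n\le\eps\le1$, and let $\Rf$ be as in~\eqref{eq:Rf}.
\begin{enumerate}
\item Under Assumption~\ref{ass:loss}, there is an $\eps$-label DP mechanism whose excess empirical risk on every dataset is $\lesssim GD\,\Rf\log^{9/2}n$. In the strongly convex case there is one with excess empirical risk $\lesssim(G^2/\mu)\,\Rf^2\log^9n$.
\item There are a domain and a loss satisfying Assumption~\ref{ass:loss} for which every $\eps$-label DP mechanism has excess empirical risk $\gtrsim GD\,\Rf$ on some dataset. There is a strongly convex instance for which the bound is $\gtrsim(G^2/\mu)\,\Rf^2$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\textbf{Finite Universes.}
If all samples have the same feature, label DP is ordinary DP over a universe of size $k$. Part 1 therefore extends the $\ell_2$ bounds of~\cite{HT,BDKT,Nik} from linear queries to all Lipschitz convex ERM problems, up to powers of $\log n$.

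\section{Optimization with Public Samples}\label{sec:samples}

\subsection{Dissimilarity of a Random Pool}

A random public sample need not contain anything close to a given private sample. It does, however, contain a good replacement for every large \emph{group} of private samples.

\begin{lemma}\label{lem:hull}
Let $g_1,\dots,g_N\in\R^d$ have norm at most $G$. Let $I$ be a uniformly random subset of $[N]$ of size $M\ge1$, and let $\Lambda\ge\log(16N)$. With probability at least $1-e^{-\Lambda}$, every $B\subseteq[N]$ has a map $\pi:B\to I$ with
\[
\Big\|\sum_{i\in B}(g_i-g_{\pi(i)})\Big\|\le9G\sqrt{\frac{\Lambda N|B|}M}.
\]
\end{lemma}

Thus $\sigma^2$ is about $n/m$, in any dimension. Substituting this into Theorem~\ref{thm:core} gives the term $\Pi$ in~\eqref{eq:Rs}.

\begin{theorem}[Pure DP with Public Samples]\label{thm:samples}
Let $n\ge2$, $m,d\ge1$ and $1/n\le\eps\le1$, and let $\Rs$ be as in~\eqref{eq:Rs}.
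\begin{enumerate}
\item Under Assumption~\ref{ass:loss}, there is an $\eps$-DP mechanism using $m$ public samples whose excess population risk for every $\mathcal Q$ is $\lesssim GD\,\Rs\log^{9/2}n$. In the strongly convex case there is one with excess population risk $\lesssim(G^2/\mu)\,\Rs^2\log^9n$.
\item There are a domain and a loss satisfying Assumption~\ref{ass:loss} for which every such mechanism has excess population risk $\gtrsim GD\,\Rs$ for some $\mathcal Q$. There is a strongly convex instance for which the bound is $\gtrsim(G^2/\mu)\,\Rs^2$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:hull} and part 1 are proved in Appendix~\ref{app:upper}, and part 2 in Appendix~\ref{app:lower}.

\subsection{Excess Risk Comparison}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
Setting & Earlier pure DP upper bound & Optimal rate\\
\hline
Public features, $d\ge\eps n\ge\log k$ & polynomial in $k$~\cite{GGKMZ,Chua} & $\sqrt{\frac{\log k}{\eps n}}$\\
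\hline
Public samples, $1\le\frac{\eps n}m\le d\le\eps n$ & $\min\big\{\frac1{\sqrt m},\frac1{\sqrt n}+\frac d{\eps n}\big\}$~\cite{LLHR} & $\frac1{\sqrt n}+\sqrt{\frac d{\eps nm}}$\\
\hline
\end{tabular}
\caption{Excess risk for general convex losses with $G=D=1$. Powers of $\log n$ are omitted.}\label{tab:compare}
\end{table}

The rate $\Rs$ agrees with~\cite{LLHR} when $d\le\eps n/m$ and with~\cite{UMBGA} when $d\ge\eps n$. In between, it can be polynomially smaller than what either source achieves alone. For example, take $\eps=1$ and $d=m=n^{2/3}$. Each source alone gives $n^{-1/3}$, while together they give the non-private rate $n^{-1/2}$ up to logarithms.

\section{Conclusion}

We determined the optimal excess risk of pure DP convex optimization with public features and with public samples, up to powers of $\log n$. Both upper bounds rest on the fact that a short interleaved run approximates the minimizer of any surrogate objective. Appendix~\ref{app:limits} describes what remains open.

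\begin{thebibliography}{99}
\small
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{BST} R.~Bassily, A.~Smith, A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{ALD} H.~Asi, D.~Levy, J.~Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS, 2021.
\bibitem{CH} K.~Chaudhuri, D.~Hsu. Sample complexity bounds for differentially private learning. COLT, 2011.
\bibitem{GGKMZ} B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi, C.~Zhang. Deep learning with label differential privacy. NeurIPS, 2021.
\bibitem{GKKMMZ} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka, C.~Zhang. On convex optimization with semi-sensitive features. COLT, 2024. arXiv:2406.19040.
\bibitem{BLR} A.~Blum, K.~Ligett, A.~Roth. A learning theory approach to non-interactive database privacy. STOC, 2008.
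\bibitem{LLHR} A.~Lowy, Z.~Li, T.~Huang, M.~Razaviyayn. Optimal differentially private model training with public data. ICML, 2024. arXiv:2306.15056.
\bibitem{UMBGA} E.~Ullah, M.~Menart, R.~Bassily, C.~Guzm\'an, R.~Arora. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856, 2024.
\bibitem{JSWJ} S.~Jiang, P.~Sharma, Z.~S.~Wu, G.~Joshi. Improving the convergence of private shuffled gradient methods with public data. arXiv:2502.03652, 2025.
\bibitem{Ull} J.~Ullman. Private multiplicative weights beyond linear queries. PODS, 2015.
\bibitem{Chua} L.~Chua, B.~Ghazi, R.~Kumar, P.~Manurangsi, Z.~Sun, C.~Zhang. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.
\bibitem{HT} M.~Hardt, K.~Talwar. On the geometry of differential privacy. STOC, 2010.
\bibitem{BDKT} A.~Bhaskara, D.~Dadush, R.~Krishnaswamy, K.~Talwar. Unconditional differentially private mechanisms for linear queries. STOC, 2012.
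\bibitem{Nik} A.~Nikolov. Private query release via the Johnson--Lindenstrauss transform. SODA, 2023.
\bibitem{STU} A.~Setlur, P.~Thaker, J.~Ullman. Lower bounds for public-private learning under distribution shift. arXiv:2507.17895, 2025.
\bibitem{BKS} A.~Bie, G.~Kamath, V.~Singhal. Private estimation with public data. NeurIPS, 2022.
\bibitem{WMB} B.~Woodworth, K.~Mishchenko, F.~Bach. Two losses are better than one: Faster optimization using a cheaper proxy. ICML, 2023.
\bibitem{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. S\'eminaire d'Analyse Fonctionnelle, 1980--81.
\bibitem{Zha} T.~Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.
\bibitem{MT} F.~McSherry, K.~Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{AD} H.~Asi, J.~Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.
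\bibitem{HKMN} S.~Hopkins, G.~Kamath, M.~Majid, S.~Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
\bibitem{AUZ} H.~Asi, J.~Ullman, L.~Zakynthinou. From robustness to privacy and back. ICML, 2023.
\bibitem{FKT} V.~Feldman, T.~Koren, K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
\bibitem{GGKKM} B.~Ghazi, C.~Guzm\'an, P.~Kamath, R.~Kumar, P.~Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881, 2024.
\bibitem{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan, R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, 2017.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, K.~Sridharan. Stochastic convex optimization. COLT, 2009.
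\bibitem{CMS} K.~Chaudhuri, C.~Monteleoni, A.~Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
\end{thebibliography}

\appendix

\section{Limitations}\label{app:limits}

Algorithm~\ref{alg:release} searches over datasets and over nets of exponential size. We do not know whether its rates can be reached in polynomial time. Our upper and lower bounds differ by a factor of $\log^{9/2}n$ in the convex case and $\log^9n$ in the strongly convex case, and we have not optimized these exponents. We treat only $\eps\le1$. The utility bound of Theorem~\ref{thm:samples} assumes that the public and private samples have the same distribution, although privacy holds for arbitrary data.

\section{Preliminaries}

Pure privacy parameters add under adaptive composition. If $\mathcal M$ is $\eps$-DP, the likelihood ratio of $\mathcal M(S)$ and $\mathcal M(S')$ is at most $e^{\eps\dist(S,S')}$. In particular,
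\begin{equation}\label{eq:group}
\KL(\mathcal M(S)\,\|\,\mathcal M(S'))\le\eps\dist(S,S').
\end{equation}

\begin{proposition}[Exponential Mechanism~\cite{MT}]\label{prop:em}
Let $Y$ be finite, and suppose that each score $s(y;S)\ge0$ changes by at most $1$ when one sample changes. Drawing $y$ with probability proportional to $e^{-\eps s(y;S)/2}$ is $\eps$-DP. If some candidate has score $0$, then $\Pr[s(y;S)>t]\le|Y|e^{-\eps t/2}$.
\end{proposition}

The next statement combines the matrix deviation inequality~\cite{LMPV} with Dudley's entropy bound. See~\cite[Chapters 8 and 9]{Ver}.

\begin{proposition}\label{prop:dev}
Let $V\subset\R^d$ be finite, and let $N(V,\zeta)$ be the least number of balls of radius $\zeta$ that cover it. Let $A$ be a $d'\times d$ matrix with independent $\mathcal N(0,1/d')$ entries. For $a\ge1$, with probability at least $1-2e^{-a}$,
\[
\max_{v\in V}\big|\|Av\|-\|v\|\big|\lesssim\frac1{\sqrt{d'}}\Big(\int_0^\infty\sqrt{\log N(V,\zeta)}\,d\zeta+\sqrt a\,\max_{v\in V}\|v\|\Big).
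\]
\end{proposition}

\begin{proposition}[Regularized ERM~\cite{SSSS}]\label{prop:stab}
Under Assumption~\ref{ass:loss}, let $F$ be the population loss, let $\hat F$ be the empirical loss of $N$ i.i.d.\ samples, and let $\psi(x)=\frac\lambda2\|x-x_0\|^2$ for a fixed $x_0$. Let $\bar x$ and $\tilde x$ minimize $F+\psi$ and $\hat F+\psi$ over $\X$. Then
\[
\frac\lambda2\E\|\tilde x-\bar x\|^2\le\E(F+\psi)(\tilde x)-(F+\psi)(\bar x)\lesssim\frac{G^2}{\lambda N}.
\]
\end{proposition}

\section{Proofs of Theorems~\ref{thm:cover} and~\ref{thm:core}}\label{app:core}

\textbf{Roadmap.}
We first record how the minimizer responds when samples are replaced. We then analyze the interleaved run and deduce that random sketches nearly preserve distances to surrogate minimizers. Finally we analyze Algorithm~\ref{alg:release} by induction on its levels.

\subsection{A Useful Lemma}

If a $\gamma$-strongly convex function $\Phi$ has minimizer $u$, then strong monotonicity of $\partial\Phi$ gives
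\begin{equation}\label{eq:mono}
\ip v{x-u}\ge\gamma\|x-u\|^2\qquad\text{for all }v\in\partial\Phi(x).
\end{equation}

\begin{lemma}\label{lem:perturb}
Let $S'=(z_i')$ agree with $S$ outside $B$. Let $g_i$ be optimality subgradients for $S$, and let $g_i'\in\partial f(\theta(S);z_i')$ for $i\in B$. Then
\[
\|\theta(S')-\theta(S)\|\le\frac1\gamma\Big\|\sum_{i\in B}(g_i'-g_i)\Big\|\le2\Delta|B|.
\]
Consequently, output perturbation~\cite{CMS} gives an $\eps$-DP estimate $\hat x\in\X$ with $\E\|\hat x-\theta(S)\|^2\le8\Delta^2d^2/\eps^2$.
\end{lemma}

\begin{proof}
Since $-\sum_ig_i\in\partial\Psi(\theta(S))$, the vector $\sum_{i\in B}(g_i'-g_i)$ lies in $\partial\Phi_{S'}(\theta(S))$. Now apply~\eqref{eq:mono} and Cauchy--Schwarz.

For the last claim, add noise with density proportional to $e^{-\eps\|v\|/(2\Delta)}$ and project onto $\X$. This is $\eps$-DP because $\theta$ has sensitivity at most $2\Delta$. The noise has second moment $d(d+1)(2\Delta/\eps)^2$.
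\end{proof}

\subsection{Analysis of the Interleaved Run}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The losses are finite on $\R^d$, so the subgradients required by Algorithm~\ref{alg:run} exist, by the sum rule and the optimality of $x_r$. For fixed $S$, the output is determined by $b$ and the $K$ pairs. Together with $\theta(S)$, this gives at most $n(nM)^K+1\le e^{KL}$ points. We take these as the centers.

The case $B=\emptyset$ is covered by $\theta(S)$. Fix $u=\theta(S^{B,\pi})$ with $1\le b=|B|\le t$. Run the algorithm with $i_r$ independent and uniform in $B$, and with $j_r=\pi(i_r)$. It suffices to show that $\E\|w_{K+1}-u\|^2\le72\Delta^2b^2/K$.

Write $v_r=(w_r-x_r)/\eta_r$ and $h_r=b(q_{r,j_r}-g_{r,i_r})$, so that $\|h_r\|\le2Gb$. The point $x_r$ and all subgradients of round $r$ are determined before $i_r$ is drawn. Hence
\[
\E[v_r+h_r\mid i_1,\dots,i_{r-1}]=\Big(v_r-\sum_{i=1}^ng_{r,i}\Big)+\sum_{i\notin B}g_{r,i}+\sum_{i\in B}q_{r,\pi(i)}\ \in\ \partial\Phi_{S^{B,\pi}}(x_r).
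\]
Since $w_r=x_r+\eta_rv_r$ and $w_{r+1}=x_r-\eta_rh_r$, we have
\begin{align*}
\|w_r-u\|^2&\ge\|x_r-u\|^2+2\eta_r\ip{v_r}{x_r-u},\\
\|w_{r+1}-u\|^2&\le\|x_r-u\|^2-2\eta_r\ip{h_r}{x_r-u}+4\eta_r^2G^2b^2.
\end{align*}
Let $E_r=\E\|w_r-u\|^2$. Subtracting, taking expectations and using~\eqref{eq:mono} gives
\[
E_{r+1}\le E_r-2\gamma\eta_r\E\|x_r-u\|^2+4\eta_r^2G^2b^2.
\]
Also $2\|x_r-u\|^2\ge\|w_{r+1}-u\|^2-8\eta_r^2G^2b^2$, and $\gamma\eta_r\le1$. Therefore $(1+\gamma\eta_r)E_{r+1}\le E_r+12\eta_r^2G^2b^2$, that is,
\[
\frac{r+3}{r+1}E_{r+1}\le E_r+\frac{48\Delta^2b^2}{(r+1)^2}.
\]
Multiplying by $(r+1)(r+2)$ gives
\[
(r+2)(r+3)E_{r+1}\le(r+1)(r+2)E_r+72\Delta^2b^2.
\]
By Lemma~\ref{lem:perturb}, $E_1\le4\Delta^2b^2$. Summing over $r$ yields $(K+2)(K+3)E_{K+1}\le72(K+1)\Delta^2b^2$, which proves the claim.
\end{proof}

\subsection{Sketching the Surrogate Minimizers}

\begin{lemma}\label{lem:sketch}
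There is an absolute constant $C_0\ge1$ such that the following holds with $\omega=C_0\Delta\Lambda\sqrt L$. Fix $S$ and $t\ge1$, and let $A$ be as in Proposition~\ref{prop:dev}. With probability at least $1-e^{-2\Lambda}$,
\[
\max_{u\in U_t(S)}\big|\|A(u-\theta(S))\|-\|u-\theta(S)\|\big|\le\frac{\omega t}{\sqrt{d'}}.
\]
\end{lemma}

\begin{proof}
Replacing $t$ by $\min\{\lfloor t\rfloor,n\}$ does not change $U_t(S)$, so assume $t\in[n]$. Let $V=U_t(S)-\theta(S)$. By Lemma~\ref{lem:perturb}, $V$ lies in the centered ball of radius $2\Delta t$.

A surrogate is specified by at most $t$ pairs $(i,\pi(i))$, so $|V|\le(1+nM)^t\le e^{tL}$. For $\zeta\le2\Delta t$, Theorem~\ref{thm:cover} with $K=\lceil(9\Delta t/\zeta)^2\rceil$ gives $\log N(V,\zeta)\le162L(\Delta t/\zeta)^2$. Use the first bound for $\zeta\le\Delta\sqrt t$ and the second for larger $\zeta$. Then
\[
\int_0^\infty\sqrt{\log N(V,\zeta)}\,d\zeta\le\Delta t\sqrt L+13\Delta t\sqrt L\,\log(2\sqrt t)\lesssim\Delta t\Lambda\sqrt L.
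\]
Now apply Proposition~\ref{prop:dev} with $a=3\Lambda$.
\end{proof}

\subsection{Privacy and Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Since $\tau\ge1$, we have $J\le\lceil\log_{16}n\rceil$, and so $J+1\le\Lambda$.

\textbf{Privacy.}
Fix the matrices and the earlier outputs. The sets $\mathcal C_j(y)$ then do not depend on $S$. Hence neither does the list of candidates, and each score $\dist(S,\mathcal C_j(y))$ has sensitivity at most $1$. Each level is $(\eps/\Lambda)$-DP by Proposition~\ref{prop:em}, and the $J+1$ levels together are $\eps$-DP.

\textbf{A good event.}
Fix $S$ with dissimilarity at most $\sigma$, and write $\theta=\theta(S)$. Consider the event that, for all $j\in\{0,\dots,J\}$, we have $\|A_j\theta\|\le De^\Lambda$ and
\begin{equation}\label{eq:good}
\big|\|A(u-\theta)\|-\|u-\theta\|\big|\le4^{j+1}\omega\tau\qquad\text{for all }u\in U_{t_j}(S),\ A\in\{A_{j-1},A_j\}.
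\end{equation}
There are three kinds of matrices in~\eqref{eq:good}.
\begin{itemize}
\item A Gaussian matrix has at least $16^{j-1}$ rows, and $\omega t_j/4^{j-1}=4^{j+1}\omega\tau$. By Lemma~\ref{lem:sketch}, the bound fails with probability at most $e^{-2\Lambda}$.
\item For $A_J=I_d$ the bound is trivial.
\item For $A_{-1}=0$ it holds because $\|u-\theta\|\le2\Delta t_0\le4\omega\tau$.
\end{itemize}
By Markov's inequality, $\Pr[\|A_j\theta\|>De^\Lambda]\le e^{-2\Lambda}$. So the event has probability at least $1-3\Lambda e^{-2\Lambda}$. From now on, fix matrices for which it holds.

\textbf{$S$ is admissible.}
Let $|B|\le t_j$. By Definition~\ref{def:dissim} and Lemma~\ref{lem:perturb}, some $u\in U_B(S)$ has $\|u-\theta\|\le\sigma\Delta\sqrt{t_j}=4^j\sigma\Delta\sqrt\tau$. By~\eqref{eq:good}, this $u$ satisfies~\eqref{eq:adm}.

\textbf{Induction.}
We claim that
\begin{equation}\label{eq:ind}
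\|A_j\theta-y_j\|\le10\rho_j,
\end{equation}
except with probability $e^{-2\Lambda}$ at each level. This is trivial for $j=-1$. Suppose that it holds for $j-1$. Since $S$ is admissible and $\|A_j\theta\|\le De^\Lambda$, we have $S\in\mathcal C_j(y)$ for some $y\in Y_j$. That candidate has score $0$.

If the target space of $A_j$ has dimension at most $16^j$, then
\[
|Y_j|\le(1+2De^\Lambda/\rho_j)^{16^j}\le e^{3\Lambda16^j},
\]
because $\rho_j\ge\Delta$ and $D/\Delta\le e^\Lambda$. Also $\eps t_j/(2\Lambda)=5\Lambda16^j$. By Proposition~\ref{prop:em}, the score of $y_j$ exceeds $t_j$ with probability at most $e^{-2\Lambda}$. If the dimension is larger, then $j=J$ and $t_J\ge n$, so the score never exceeds $t_j$.

Suppose that the score is at most $t_j$. Then some $S'\in\mathcal C_j(y_j)$ agrees with $S$ outside a set $B$ with $|B|\le t_j$. As $S'$ is admissible, some $u\in U_B(S')$ satisfies~\eqref{eq:adm}. Since $U_B(S')=U_B(S)$, inequality~\eqref{eq:good} applies to this $u$.

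Both $A_{j-1}\theta(S')$ and $A_{j-1}\theta$ are within $10\rho_{j-1}$ of $y_{j-1}$. Hence
\[
\|A_{j-1}(u-\theta)\|\le\rho_j+20\rho_{j-1}=6\rho_j.
\]
We have $4^{j+1}\omega\tau\le\rho_j$. So~\eqref{eq:good} gives $\|u-\theta\|\le7\rho_j$, and then $\|A_j(u-\theta)\|\le8\rho_j$. Therefore
\[
\|y_j-A_j\theta\|\le\|y_j-A_j\theta(S')\|+\|A_j(\theta(S')-u)\|+\|A_j(u-\theta)\|\le10\rho_j,
\]
which is~\eqref{eq:ind}.

\textbf{The final error.}
The total failure probability is at most $4\Lambda e^{-2\Lambda}\le e^{-\Lambda}$. Failure therefore contributes at most $D^2e^{-\Lambda}\le\Delta^2$ to the expected squared error. Otherwise $\|\hat x-\theta\|\le\|y_J-\theta\|\le10\rho_J$.

If $J\ge1$, minimality of $J$ gives $16^{J-1}<\min\{d,n/\tau\}$. So in all cases $16^J\le16\min\{d,1+\eps n\}$. Thus
\[
\rho_J^2\lesssim\min\{d,1+\eps n\}\,\big(\omega^2\tau^2+\sigma^2\Delta^2\tau\big).
\]
Substituting $\omega$ and $\tau$ completes the proof.
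\end{proof}

\section{Upper Bounds on the Excess Risk}\label{app:upper}

\subsection{Localization}\label{app:loc}

The following lemma is a form of the argument of~\cite{FKT}.

\begin{lemma}\label{lem:loc}
Let $F$ be convex and $G$-Lipschitz on $\X$, with minimizer $x^*$. Let $\alpha\ge1/n$, $T=\lceil\log_2n\rceil+1$ and $\lambda_i=2^{i-1}\lambda$. For random points $x_0,\dots,x_T\in\X$, put
\[
\bar x_i=\argmin_{x\in\X}\Big\{F(x)+\frac{\lambda_i}2\|x-x_{i-1}\|^2\Big\}.
\]
Suppose that
\begin{equation}\label{eq:phase}
\E\|x_i-\bar x_i\|^2\le(G\alpha/\lambda_i)^2\qquad\text{for all }i\in[T].
\end{equation}
Then $\E F(x_T)-F(x^*)\le\frac\lambda2\E\|x_0-x^*\|^2+3G^2\alpha^2/\lambda$.
\end{lemma}

\begin{proof}
Put $\bar x_0=x^*$. Optimality of $\bar x_i$ gives $F(\bar x_i)-F(\bar x_{i-1})\le\frac{\lambda_i}2\|\bar x_{i-1}-x_{i-1}\|^2$. For $i\ge2$ the right side has expectation at most $G^2\alpha^2/\lambda_{i-1}$, and these terms sum to at most $2G^2\alpha^2/\lambda$. Finally, $\E[F(x_T)-F(\bar x_T)]\le G^2\alpha/\lambda_T\le G^2\alpha^2/\lambda$. Adding the inequalities proves the lemma.
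\end{proof}

We use the lemma in two ways. In both we may assume $\alpha\le1$, since otherwise any fixed output meets the resulting bound.
\begin{itemize}
\item \emph{Convex losses.} Take $x_0=0$ and $\lambda=G\alpha/D$. The excess risk is $\lesssim GD\alpha$.
\item \emph{Strongly convex losses.} Write $f=\tilde f+\frac\mu2\|x\|^2$. Then $\tilde f$ is convex and $3G$-Lipschitz on $\X$. Minimizing $F$ is therefore a regularized problem of the same form, with loss $\tilde f$, center $0$ and modulus $\lambda_0=\mu$. We solve it in an extra phase $0$. The analysis below applies to this phase with $3G$ in place of $G$, and gives $\E\|x_0-x^*\|^2\le(3G\alpha/\mu)^2$. Taking $\lambda=\mu$, the excess risk is $\lesssim G^2\alpha^2/\mu$.
\end{itemize}

It remains to achieve~\eqref{eq:phase} privately in at most $T+1$ phases. Phase $i$ will use $N\le2n$ samples and $\gamma=N\lambda_i$. Since $\lambda_i\le2n\lambda$ and $\lambda D\le2G$, we always have $D/\Delta\le8n^2$. We may therefore take $\Lambda=4\log(16n)$ throughout. Below, $C$ is a sufficiently large absolute constant.

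\subsection{Public Features}

\begin{proof}[Proof of Theorem~\ref{thm:features}, part 1]
Let $\alpha=C\Rf\log^{9/2}n$, and assume $\alpha\le1$. Then $\Rf<1$, so $\min\{d,\log k\}<\eps n$.

Every phase uses the whole dataset, the privacy parameter $\eps/(T+1)$, and
\[
\Psi(x)=\frac{n\lambda_i}2\|x-x_{i-1}\|^2\qquad(x\in\X).
\]
Then $\theta(S)=\bar x_i$ and $\Delta=G/(n\lambda_i)$.

If $d\le\log k$, then $\Rf=d/(\eps n)$. Output perturbation gives~\eqref{eq:phase} by Lemma~\ref{lem:perturb}.

Otherwise $\Rf=\sqrt{\bar d\log k}/(\eps n)$. Run Algorithm~\ref{alg:release} with the pool of Section~\ref{sec:features} and $\sigma=0$. Here $L=\log(2n^3k)\lesssim\log n\cdot\log k$. By Theorem~\ref{thm:core},
\[
\E\|x_i-\bar x_i\|^2\lesssim\frac{G^2}{n^2\lambda_i^2}\cdot\frac{\bar d\,\Lambda^6L\,(T+1)^2}{\eps^2}\lesssim\frac{G^2}{\lambda_i^2}\,\Rf^2\log^9n,
\]
which gives~\eqref{eq:phase}.

Datasets with the same features have the same pool. By composition over the phases, the whole procedure is $\eps$-label DP.
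\end{proof}

\subsection{Public Samples}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
By scaling, assume $G=1$.

\textbf{A cover of the directions.}
For an integer $K\ge1$, let $W_K$ consist of all sums of at most $K$ vectors of the form $\pm g_i/\sqrt K$. Then $|W_K|\le(3N)^K$. We claim that for each unit vector $u$ there is $v\in W_K$ with
\begin{equation}\label{eq:perc}
|\ip{u-v}{g_i}|\le1/\sqrt K\qquad\text{for all }i\in[N].
\end{equation}
Start from $v=0$. While some $i$ violates~\eqref{eq:perc}, add $\operatorname{sign}(\ip{u-v}{g_i})\,g_i/\sqrt K$ to $v$. Each update reduces $\|u-v\|^2$ by more than $1/K$, so there are at most $K$ updates.

\textbf{A good event.}
Let $\nu_K=\lceil2\Lambda KN/M\rceil$. If $\nu_K\le N$ and $v\in W_K$, let $H_{K,v}$ be a fixed set of $\nu_K$ indices with the largest values of $\ip v{g_i}$. The set $I$ misses $H_{K,v}$ with probability at most $(1-\nu_K/N)^M\le e^{-2\Lambda K}$. Since $\sum_{K\ge1}(3Ne^{-2\Lambda})^K\le e^{-\Lambda}$, with probability at least $1-e^{-\Lambda}$ the set $I$ meets every $H_{K,v}$. Assume that it does.

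\textbf{A tail bound in every direction.}
Fix a unit vector $u$, and let $h(u)=\max_{j\in I}\ip u{g_j}$. Suppose $\nu_K\le N$. Take $v$ as in~\eqref{eq:perc} and $j\in I\cap H_{K,v}$. Each $i\notin H_{K,v}$ has $\ip v{g_i}\le\ip v{g_j}$, and hence $\ip u{g_i}\le h(u)+2/\sqrt K$. The same bound holds for $i=j$. So at most $\nu_K-1\le2\Lambda KN/M$ indices violate it. This count is trivially valid when $\nu_K>N$.

For $\zeta\in(0,2]$, choose $K=\lceil4/\zeta^2\rceil\le8/\zeta^2$. We obtain
\[
\#\{i:\ip u{g_i}>h(u)+\zeta\}\le\frac{16\Lambda N}{M\zeta^2}.
\]
For $\zeta>2$ the count is zero. Hence, for any $B$ of size $b\ge1$,
\[
\Big\langle u,\sum_{i\in B}g_i\Big\rangle-b\,h(u)\le\int_0^\infty\min\Big\{b,\frac{16\Lambda N}{M\zeta^2}\Big\}\,d\zeta=8\sqrt{\frac{\Lambda Nb}M}.
\]

\textbf{The matching.}
The last inequality holds for all unit $u$, and $h$ is the support function of the convex hull of $\{g_j:j\in I\}$. So some $\bar g$ in this hull has $\|\sum_{i\in B}g_i-b\bar g\|\le8\sqrt{\Lambda Nb/M}$.

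Draw the values $\pi(i)\in I$ independently with $\E g_{\pi(i)}=\bar g$. Then $\E\|\sum_{i\in B}g_{\pi(i)}-b\bar g\|^2\le b$. Some $\pi$ therefore adds at most $\sqrt b\le\sqrt{\Lambda Nb/M}$ to the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}, part 1]
By Proposition~\ref{prop:stab}, regularized ERM on the public samples alone has excess risk $\lesssim GD/\sqrt m$. In the strongly convex case, ERM on them has excess risk $\lesssim G^2/(\mu m)$. So we may assume $1/\sqrt n+\Pi<1/\sqrt m$, which implies $m<n$.

Let $\alpha=C(1/\sqrt n+\Pi)\log^{9/2}n$, and assume $\alpha\le1$. Then $n$ is large enough that $n\ge T+1$. Each phase uses a fresh batch of $n'=\lfloor n/(T+1)\rfloor$ private samples and the privacy parameter $\eps$. The batches are disjoint, so the whole procedure is $\eps$-DP. We analyze phase $i$ conditionally on the earlier phases.

\textbf{Case 1: $d\le1+\eps n/m$ or $m<T+1$.}
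We first check that $d/(\eps n)\le\sqrt{T+1}\,\Pi$. If $d\le1+\eps n/m$, then $\Pi=d/(\eps n)$. Otherwise $\sqrt{d/(\eps nm)}\le\Pi<1/\sqrt m$, so $d<\eps n$ and
\[
\frac d{\eps n}\le\sqrt{\frac d{\eps n}}\le\sqrt m\,\Pi\le\sqrt{T+1}\,\Pi.
\]
Apply output perturbation to the regularized empirical minimizer of the private batch. Lemma~\ref{lem:perturb} and Proposition~\ref{prop:stab} give
\[
\E\|x_i-\bar x_i\|^2\lesssim\frac{G^2}{\lambda_i^2}\Big(\frac1{n'}+\frac{d^2}{\eps^2n'^2}\Big),
\]
which implies~\eqref{eq:phase}.

\textbf{Case 2: $d>1+\eps n/m$ and $m\ge T+1$.}
Here $\Pi^2=d/(\eps n)^2+d/(\eps nm)$. Use a fresh pool of $M=\lfloor m/(T+1)\rfloor$ public samples, and put $N=n'+M$. Run Algorithm~\ref{alg:release} on the private batch $S$ with
\[
\Psi(x)=\sum_{j=1}^Mf(x;p_j)+\frac{N\lambda_i}2\|x-x_{i-1}\|^2\quad(x\in\X),\qquad\sigma=9\sqrt{\frac{\Lambda N}M}.
\]
Then $\theta(S)$ is the regularized empirical minimizer of all $N$ samples, and $\Delta=G/(N\lambda_i)$.

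To bound the dissimilarity, generate the data of this phase in two steps. First draw $N$ i.i.d.\ samples. Then independently declare a uniformly random subset $I$ of size $M$ to be public. This gives the correct joint distribution.

The point $\theta(S)$ is determined before $I$ is drawn. Before drawing $I$, also fix subgradients $g_1,\dots,g_N$ of the $N$ losses that certify its optimality. For any $I$, those with indices outside $I$ are optimality subgradients for $S$. Those with indices in $I$ can serve as the $q_j$ in Definition~\ref{def:dissim}. By Lemma~\ref{lem:hull}, $S$ has dissimilarity at most $\sigma$, except with probability $e^{-\Lambda}$.

The exceptional event contributes at most $D^2e^{-\Lambda}\le\Delta^2$ to the expected squared error. Theorem~\ref{thm:core} and Proposition~\ref{prop:stab} now give
\[
\E\|x_i-\bar x_i\|^2\lesssim\frac{G^2}{\lambda_i^2}\Big(\frac1N+\frac{d\Lambda^6L}{\eps^2N^2}+\frac{d\Lambda^3}{\eps NM}\Big)\lesssim\frac{G^2}{\lambda_i^2}\Big(\frac1n+\Pi^2\Big)\log^9n.
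\]
The last step uses $N\gtrsim n/\log n$, $M\gtrsim m/\log n$ and $L,\Lambda\lesssim\log n$. This gives~\eqref{eq:phase}.
\end{proof}

\section{Lower Bounds on the Excess Risk}\label{app:lower}

\subsection{A Common Reduction}

In both constructions, each sample $z$ carries a vector $v(z)$ of norm at most $1$. The instance is indexed by a uniformly random $\xi\in\{\pm1\}^q$ with $q\le d$, viewed as a vector in $\R^d$. We split $\xi$ into $h$ blocks of $\ell$ coordinates, so that $q=h\ell$. The empirical or population mean of $v$ will be $a\xi/\sqrt q$ for some $a\in(0,1]$.

For the convex case, use $f(x;z)=-G\ip x{v(z)}$ on the centered ball of radius $D/2$. For the strongly convex case, use $f(x;z)=\frac\mu2\|x\|^2-\frac G2\ip x{v(z)}$ on the centered ball of radius $G/(2\mu)$. Both losses are $G$-Lipschitz.

\begin{lemma}\label{lem:reduce}
Suppose that the output $\hat x$ satisfies
\begin{equation}\label{eq:post}
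\E\big\|\E[\xi\mid\hat x]\big\|^2\le q/4.
\end{equation}
Then its excess risk, averaged over $\xi$, is at least $GDa/4$ in the convex case and at least $3G^2a^2/(32\mu)$ in the strongly convex case. Condition~\eqref{eq:post} holds whenever the mutual information satisfies $\mathrm I(\xi;\hat x)\le q/8$.
\end{lemma}

\begin{proof}
In the convex case the excess risk is $Ga(D/2-\ip{\hat x}\xi/\sqrt q)$. By~\eqref{eq:post},
\[
\E\ip{\hat x}\xi\le\frac D2\,\E\big\|\E[\xi\mid\hat x]\big\|\le\frac{D\sqrt q}4.
\]
In the strongly convex case the excess risk is $\frac\mu2\|\hat x-Ga\xi/(2\mu\sqrt q)\|^2$. By~\eqref{eq:post}, every function of $\hat x$ estimates $\xi$ with mean squared error at least $3q/4$. This proves both bounds.

Pinsker's inequality gives $\E(\E[\xi_c\mid\hat x])^2\le2\,\mathrm I(\xi_c;\hat x)$ for each coordinate $c$. The coordinates are independent, so $\sum_c\mathrm I(\xi_c;\hat x)\le\mathrm I(\xi;\hat x)$. This proves the last claim.
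\end{proof}

We will use the fact that $\mathrm I(\xi;Y)\le\E_\xi\KL(\mathrm{Law}(Y\mid\xi)\,\|\,\nu)$ for any fixed distribution $\nu$.

\subsection{Public Features}

\begin{proof}[Proof of Theorem~\ref{thm:features}, part 2]
Suppose that $2^\ell\le k$ and $hb\le n$. Assign $b$ samples to each block. Their feature is the index of the block, and their label encodes the $\ell$ signs of $\xi$ in that block. The vector $v(z)$ has those signs, divided by $\sqrt\ell$, in the coordinates of the block, and is zero elsewhere. The remaining samples have a null feature, a fixed label and $v=0$. Then $a=b\sqrt h/n$.

Let $\ell_0=\lfloor\min\{\bar d,\log_2k\}\rfloor\ge1$.

\textbf{Case 1: $\ell_0\ge8$.}
Take $\ell=\ell_0$, $h=\lfloor\bar d/\ell\rfloor$ and $b=\lfloor\ell/(8\eps)\rfloor\ge\ell/(16\eps)$. Then $\bar d/2\le q\le\bar d$ and $hb\le q/(8\eps)\le n$. Any two of the datasets have the same features and differ in at most $hb$ labels. By~\eqref{eq:group}, $\mathrm I(\xi;\hat x)\le\eps hb\le q/8$. Moreover $a\ge\sqrt{q\ell}/(16\eps n)\gtrsim\Rf$.

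\textbf{Case 2: $\ell_0<8$.}
Take $\ell=1$, $h=q=\lfloor\bar d\rfloor$ and $b=\lfloor1/\eps\rfloor$, so that $hb\le n$. Flipping one sign changes $b$ labels, and hence changes the likelihood of any output by a factor of at most $e$. It follows that $|\E[\xi_c\mid\hat x]|\le\frac{e-1}{e+1}<\frac12$ for each $c$, which gives~\eqref{eq:post}. Moreover $a\gtrsim\sqrt{\bar d}/(\eps n)\gtrsim\Rf$.

In both cases Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Public Samples}

\begin{proof}[Proof of Theorem~\ref{thm:samples}, part 2]
Here $v(z)=z$. Let $\mathcal Q_0$ choose a uniformly random block, fill it with uniformly random signs divided by $\sqrt\ell$, and set all other coordinates to zero. Let $\mathcal Q_\xi'$ do the same using the signs of $\xi$ in the chosen block. For $\beta\in(0,1]$, put
\[
\mathcal Q_\xi=(1-\beta)\mathcal Q_0+\beta\mathcal Q_\xi'.
\]
The mean of $\mathcal Q_\xi$ is $a\xi/\sqrt q$ with $a=\beta/\sqrt h$.

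Let $\kappa=\KL(\mathcal Q_\xi\,\|\,\mathcal Q_0)$. By convexity, $\kappa\le\beta\ell\log2\le\beta\ell$. When $\ell=1$, we also have $\kappa\le\chi^2(\mathcal Q_\xi\,\|\,\mathcal Q_0)=\beta^2$.

Private datasets drawn from $\mathcal Q_\xi^n$ and $\mathcal Q_0^n$ can be coupled with expected Hamming distance at most $\beta n$. For fixed public samples, \eqref{eq:group} and joint convexity of $\KL$ bound the divergence between the two output laws by $\eps n\beta$. The chain rule then gives
\begin{equation}\label{eq:info}
\mathrm I(\xi;\hat x)\le m\kappa+\eps n\beta.
\end{equation}

\textbf{Case 1: $m\le\eps n$.}
Take $\ell=\min\{d,\lfloor\eps n/m\rfloor\}\le\bar d$, $h=\lfloor\bar d/\ell\rfloor$ and $\beta=q/(16\eps n)\le1$. Since $m\ell\le\eps n$, the right side of~\eqref{eq:info} is at most $2\eps n\beta=q/8$. We have $q\ge\bar d/2$ and $a=\sqrt{q\ell}/(16\eps n)$. This is $\gtrsim\Pi$ if $d\le\eps n$, and $\gtrsim1/\sqrt m$ otherwise.

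\textbf{Case 2: $m>\eps n$.}
Take $\ell=1$, $h=q=\min\{d,m\}$ and $\beta=\min\{q/(16\eps n),\sqrt{q/m}/4\}$. Each term in~\eqref{eq:info} is at most $q/16$. Moreover,
\[
a=\min\Big\{\frac{\sqrt q}{16\eps n},\frac1{4\sqrt m}\Big\}\gtrsim\min\Big\{\Pi,\frac1{\sqrt m}\Big\},
\]
because $\Pi\le\sqrt{2d}/(\eps n)$ and $\sqrt m/(\eps n)>1/\sqrt m$.

\textbf{The statistical term.}
Take $\ell=h=1$ and $a=\beta=1/\sqrt{8(n+m)}$. Even without privacy, $\mathrm I(\xi;\hat x)\le(n+m)\beta^2=1/8$.

The harder of the two applicable instances has
\[
a\gtrsim\frac1{\sqrt{n+m}}+\min\Big\{\Pi,\frac1{\sqrt m}\Big\}\gtrsim\Rs.
\]
Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\end{document}
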